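\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{propn}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sci}{CI}
\newcommand{\mci}{C^{m}I}
\newcommand{\pci}{C^{\aleph_0}I}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\oN}{\ol{\N}}
\newcommand{\flip}{\rightsquigarrow}
\newcommand{\seq}[1]{\hookrightarrow_{#1}}

\title{Reducing bounded multi-set preferences to CI-nets:\\
a short proof using chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
$\sci$-nets describe monotonic ordinal preferences over sets of goods.
Diller and Hunter extended them to multi-sets and showed that, once a
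finite bound is placed on the multiplicities, reasoning about the extension
reduces to reasoning about ordinary $\sci$-nets. The reduction takes
polynomial time when the bound is written in unary.

We give a shorter, self-contained proof for the same reduction. A
preference statement is written as a chain of four nested multi-sets, and
its flips are then described by one interval and one linear equation.
Counting the copies of each good preserves this description, which gives
one direction. The other follows from the same description by choosing a
set with the smallest sum of indices.
\end{abstract}

\section{Introduction}

$\sci$-nets, due to Bouveret, Endriss and Lang \cite{BEL09}, carry the
ceteris paribus semantics of CP-nets \cite{BBDHP04} over to preferences
between sets of goods. One set dominates another when a sequence of
``worsening flips'' leads from the first to the second, each flip either
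discarding goods or making an exchange licensed by a statement of the net.

Diller and Hunter \cite{DH16,DH17} introduced two versions for multi-sets:
$\mci$-nets, which compare the sub-multi-sets of a given finite multi-set
$M$, and $\pci$-nets, which compare arbitrary finite multi-sets. Their main
result is that every $\mci$-net on $M$ can be translated into a $\sci$-net
on $|M|$ goods in a way that preserves sequences of flips, satisfiability
and, for satisfiable nets, dominance
\cite[Proposition~4, Corollaries~3 and~4]{DH16}. Reasoning about a
$\pci$-net that is \emph{confined} to $M$ reduces to this case
\cite[Section~4.2]{DH16}. We prove all of these assertions for the nets
that they construct.

The only earlier proof we know is the one in \cite{DH16}. It handles a
statement through its two preconditions and its two compared multi-sets.
Each is given its own block of indexed copies, generated forwards or
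backwards from a suitable offset, and flips are matched by calculating
where these blocks and the remaining copies lie. The proof also uses an
auxiliary partial order on sets of copies, the uniqueness of certain
maximal elements of that order, and two inductions on the number of
exchanges in a sequence. Confined reasoning takes a further translation in
two stages.

Our simplification is to record a statement by partial sums, which form a
chain $A\subset B\subseteq C\subset D$. The translation then applies a
single map to all four members of the chain. To match flips we need only
know that this map preserves inclusion and has a linear left inverse that
also preserves inclusion, so no block positions are calculated. The same
form gives the translation of confined reasoning in one step. One integer
weight replaces the auxiliary order, and it also shows that the translation
creates no new cycles.

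The construction, and the plan of simulating a flip by first moving copies
into place, are Diller and Hunter's. Moving elements to smaller indices
while monitoring the sum of the indices is the standard shifting argument
of extremal set theory \cite{EKR61,Frankl87}. Our contribution is the chain
form and the proof that results from it.

Sections~\ref{sec:ci} and~\ref{sec:pci} recall the definitions.
Section~\ref{sec:main} contains the proof, which uses no result from the
literature, and Section~\ref{sec:conc} concludes.

\section{Background: $\sci$-nets \& $\mci$-nets}
\label{sec:ci}

Let $O$ be a finite set of goods. A \emph{multi-set} on $O$ is a function
$X\colon O\to\{0,1,2,\ldots\}$, and its size is $|X|=\sum_o X(o)$. Sums and
differences are taken pointwise, in the integers. We write $X\subseteq Y$
if $X(o)\le Y(o)$ for all $o$, and $X\subset Y$ if moreover $X\ne Y$.
Multi-sets are \emph{disjoint} if no good occurs in both. Sets are
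identified with functions taking values in $\{0,1\}$, so that one
definition covers both kinds of net.

\begin{definition}[$\mci$-nets and $\sci$-nets]\label{def:net}
A \emph{$\mci$-statement} on a multi-set $M$ has the form
\[
M^+,M^-:M_1\vartriangleright M_2,
\]
where the four multi-sets satisfy $M^++M^-+M_1+M_2\subseteq M$, and
$M_1,M_2$ are non-empty and disjoint. A \emph{$\mci$-net} on $M$ is a set
of such statements. When $M$ is a set, we speak of \emph{$\sci$-statements}
and \emph{$\sci$-nets}.
\end{definition}

\begin{definition}[Worsening flips]\label{def:flip}
Let $\N$ be a $\mci$-net on $M$. Its \emph{flips} are the pairs $X\flip Y$
of sub-multi-sets of $M$ such that either
\begin{itemize}
\item $X\supset Y$ (a \emph{$\supset$ flip}), or
\item $X=Z+M^++M_1$ and $Y=Z+M^++M_2$ for a statement of $\N$ and a
multi-set $Z\subseteq M-(M^++M^-+M_1+M_2)$ (a \emph{CI flip} of that
statement).
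\end{itemize}
We write $X\seq{\N}Y$ if a sequence of one or more flips leads from $X$ to
$Y$.
\end{definition}

A strict partial order $>$ on the sub-multi-sets of $M$ \emph{satisfies}
$\N$ if $X>Y$ for every flip $X\flip Y$. Here the $\supset$ flips express
monotonicity and the CI flips express the statements. If such an order
exists, $\N$ is \emph{satisfiable}, and the smallest such order is its
\emph{induced preference relation} $>_{\N}$. Every satisfying order
contains the transitive relation $\seq{\N}$, and $\seq{\N}$ is itself a
satisfying order if it is irreflexive. Therefore
\begin{equation}\label{eq:sat}
\N\text{ is satisfiable iff }{\seq{\N}}\text{ is irreflexive, and then }
{>_{\N}}={\seq{\N}}.
\end{equation}

\section{$\pci$-nets}
\label{sec:pci}

In a $\pci$-net the bound $M$ is supplied only when a query is asked.

\begin{definition}[$\pci$-nets]
A \emph{$\pci$-statement} has the form $P^+:P_1\vartriangleright P_2$. Here
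$P_1,P_2$ are non-empty disjoint multi-sets on $O$, and $P^+$ is a finite
list of constraints $o\ge k$, $o\le k$ or $o=k$, with $o\in O$ and $k\ge0$
an integer. Its \emph{CI flips} are the pairs $Z+P_1\flip Z+P_2$, where $Z$
is a multi-set whose multiplicities meet the constraints. A
\emph{$\pci$-net} is a finite set of such statements. Its flips are their
CI flips and all $\supset$ flips between multi-sets on $O$.
\end{definition}

\begin{definition}[Confined reasoning]
Let $\N$ be a $\pci$-net and $M$ a multi-set. A flip $X\flip Y$ is
\emph{confined} to $M$ if $X,Y\subseteq M$. We write $X\seq{\N,M}Y$ if a
sequence of one or more confined flips leads from $X$ to $Y$. The net is
\emph{c-consistent} w.r.t.\ $M$ if $\seq{\N,M}$ is irreflexive.
\end{definition}

\section{Confined reasoning via chains}
\label{sec:main}

We fix a multi-set $M$. After putting $\mci$-statements in chain form, we
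use that form for both steps of the reduction.

\subsection{$\mci$-statements as chains}

Given a statement $M^+,M^-:M_1\vartriangleright M_2$ on $M$, put
\[
A=M^+,\qquad B=M^++M_2,\qquad C=M-M^--M_1,\qquad D=M-M^-.
\]
The conditions of Definition~\ref{def:net} say exactly that
\[
\emptyset\subseteq A\subset B\subseteq C\subset D\subseteq M
\]
and that $B-A$ and $D-C$ are disjoint. When $M$ is a set, disjointness
follows from the inclusions. We write $\langle A,B,C,D\rangle$ for the
statement with this chain, that is, for
$A,\,M-D:D-C\vartriangleright B-A$.

In Definition~\ref{def:flip} we have $Y=Z+B$, with $Z$ ranging over the
sub-multi-sets of $C-B$. So the CI flips $X\flip Y$ of
$\langle A,B,C,D\rangle$ are precisely the solutions of
\begin{equation}\label{eq:flip}
B\subseteq Y\subseteq C,\qquad X=Y+(D-C)-(B-A).
\end{equation}
In particular, every $Y$ between $B$ and $C$ is the end of such a flip.

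\subsection{From confined reasoning to $\mci$-nets}

Let $P^+:P_1\vartriangleright P_2$ be a statement of a $\pci$-net $\N$. Let
$L(o)$ be the largest of $0$ and the lower bounds on $o$ in $P^+$. Let
$U(o)$ be the smallest of $M(o)-P_1(o)-P_2(o)$ and the upper bounds on $o$
in $P^+$. An equality counts as a bound of both kinds. Discard the
statement if $L\not\subseteq U$, and otherwise replace it by the
$\mci$-statement
\begin{equation}\label{eq:box}
\langle L,\ L+P_2,\ U+P_2,\ U+P_2+P_1\rangle .
\end{equation}
Doing so for every statement gives a $\mci$-net $\N_M$ on $M$.

\begin{propn}\label{prop:conf}
The flips of $\N_M$ are exactly the flips of $\N$ confined to $M$.
\end{propn}

\begin{proof}
The $\supset$ flips agree by definition. As $P_1$ and $P_2$ are disjoint,
$Z+P_1$ and $Z+P_2$ both lie in $M$ iff $Z\subseteq M-P_1-P_2$. The
confined CI flips of the statement are thus $Z+P_1\flip Z+P_2$ for
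$L\subseteq Z\subseteq U$. There are none if $L\not\subseteq U$. Otherwise,
by \eqref{eq:flip}, they are the CI flips of \eqref{eq:box}.
\end{proof}

\subsection{From $\mci$-nets to $\sci$-nets}

Give each good $o$ distinct copies $o_1,\ldots,o_{M(o)}$, and represent a
multi-set $X\subseteq M$ by the set
\[
\ol X=\{o_i\mid o\in O,\ 1\le i\le X(o)\}.
\]
The map $X\mapsto\ol X$ preserves $\subseteq$ and $\subset$, so it sends
chains to chains.

\begin{definition}[The translated net]\label{def:red}
For a $\mci$-net $\N$ on $M$, the $\sci$-net $\oN$ on $\ol M$ consists of
\begin{itemize}
\item $\langle\ol A,\ol B,\ol C,\ol D\rangle$ for each
$\langle A,B,C,D\rangle\in\N$;
\item $\emptyset,\emptyset:\{o_i\}\vartriangleright\{o_{i+1}\}$ for
$o\in O$ and $1\le i<M(o)$.
\end{itemize}
The CI flips of statements of the second kind are called \emph{shifts}.
\end{definition}

This is the net called $\N_{S_M}$ in \cite[Section~4.3]{DH16}: the blocks
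assigned there to $M^+,M^-,M_1,M_2$ are $\ol A$, $\ol M-\ol D$,
$\ol D-\ol C$, $\ol B-\ol A$, respectively. It has $|M|$ goods and at most
$|\N|+|M|$ statements.

Define the \emph{count} and the \emph{weight} of a set $S\subseteq\ol M$ by
\[
(\#S)(o)=\sum_{i=1}^{M(o)}S(o_i),\qquad w(S)=\sum_{o_i\in S}i .
\]
The formula for $\#$ is linear in $S$, it preserves $\subseteq$ and
$\subset$, and $\#\ol X=X$. A shift keeps the count and raises the weight
by one.

\begin{lemma}\label{lem:down}
If a flip $S\flip T$ of $\oN$ is not a shift, then $\#S\flip\#T$ is a flip
of $\N$.
\end{lemma}

\begin{proof}
If $S\supset T$, then $\#S\supset\#T$. Otherwise, for some
$\langle A,B,C,D\rangle\in\N$,
\[
\ol B\subseteq T\subseteq\ol C,\qquad
S=T+(\ol D-\ol C)-(\ol B-\ol A).
\]
Applying $\#$ gives \eqref{eq:flip} with $X=\#S$ and $Y=\#T$.
\end{proof}

\begin{lemma}\label{lem:up}
If $X\flip Y$ is a flip of $\N$, then $\ol X\seq{\oN}\ol Y$.
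\end{lemma}

\begin{proof}
If $X\supset Y$, then $\ol X\supset\ol Y$. Otherwise \eqref{eq:flip} holds
for some $\langle A,B,C,D\rangle\in\N$. Then
$\ol B\subseteq\ol Y\subseteq\ol C$, so $\oN$ has the flip
\[
\ol Y+(\ol D-\ol C)-(\ol B-\ol A)\ \flip\ \ol Y,
\]
and its left side has count $X$. We may therefore choose, among the sets
$S\subseteq\ol M$ with $\#S=X$ and $S\seq{\oN}\ol Y$, one of least weight.
If $S\ne\ol X$, then $o_{i+1}\in S$ and $o_i\notin S$ for some $o$ and
$i\ge1$. Replacing $o_{i+1}$ by $o_i$ gives a set of the same count and
smaller weight from which a shift leads to $S$. This contradicts the choice
of $S$, so $S=\ol X$.
\end{proof}

\begin{propn}\label{prop:main}
Let $\N$ be any $\mci$-net on $M$, let $X,Y\subseteq M$, and let
$S,T\subseteq\ol M$.
\begin{enumerate}
\item[(a)] If $S\seq{\oN}T$, then $\#S\seq{\N}\#T$, or else $\#S=\#T$ and
$w(S)<w(T)$.
\item[(b)] $X\seq{\N}Y$ iff $\ol X\seq{\oN}\ol Y$.
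\end{enumerate}
\end{propn}

\begin{proof}
(a) Apply $\#$ to a sequence of flips from $S$ to $T$. Shifts become
equalities, and all other steps become flips of $\N$ by
Lemma~\ref{lem:down}. This gives the first alternative unless every step is
a shift, in which case the second holds.

(b) From left to right, apply Lemma~\ref{lem:up} to each flip. From right
to left, use (a): its second alternative would give both $X=Y$ and
$w(\ol X)<w(\ol Y)$.
\end{proof}

\begin{corollary}\label{cor:sat}
A $\mci$-net $\N$ on $M$ is satisfiable iff $\oN$ is. In that case
$X>_{\N}Y$ iff $\ol X>_{\oN}\ol Y$, for all $X,Y\subseteq M$.
\end{corollary}

\begin{proof}
A cycle $X\seq{\N}X$ gives $\ol X\seq{\oN}\ol X$ by (b). A cycle
$S\seq{\oN}S$ gives $\#S\seq{\N}\#S$ by (a). Both claims now follow from
\eqref{eq:sat} and (b).
\end{proof}

\begin{corollary}\label{cor:conf}
Let $\N$ be a $\pci$-net, $M$ a multi-set, and $\N'$ the $\sci$-net
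$\ol{\N_M}$. Then $X\seq{\N,M}Y$ iff $\ol X\seq{\N'}\ol Y$, for all
$X,Y\subseteq M$, and $\N$ is c-consistent w.r.t.\ $M$ iff $\N'$ is
satisfiable. The net $\N'$ can be computed from $\N$ and $M$ in polynomial
time when the multiplicities of $M$ are written in unary.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:conf}, ${\seq{\N,M}}={\seq{\N_M}}$. Apply
Proposition~\ref{prop:main}(b), \eqref{eq:sat} and Corollary~\ref{cor:sat}
to $\N_M$. To compute $\N'$, find $L$ and $U$ for each statement and write
down at most $|\N|+|M|$ statements on $|M|$ goods.
\end{proof}

This completes the proof of the reduction. Proposition~4 of \cite{DH16}
states (a) without its second alternative. That formulation is correct if
sequences of zero flips are allowed, and it then follows at once from ours.
For non-empty sequences the alternative is needed: with two copies of $o$
and $\N=\emptyset$, the pair $\{o_1\}\flip\{o_2\}$ is a shift, while $\N$
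has no cycle.

\begin{example}
Take the goods $a,b,c,d$, write multi-sets as vectors in this order, and
let $M=(6,6,6,6)$. The running example of \cite{DH16} contains the
statement
\[
a\ge3,\ b\le2:\ (0,0,3,0)\vartriangleright(0,0,0,3).
\]
Here $L=(3,0,0,0)$ and $U=(6,2,3,3)$, so its chain is
\[
\langle(3,0,0,0),\ (3,0,0,3),\ (6,2,3,6),\ (6,2,6,6)\rangle .
\]
Putting a bar on each member yields the $\sci$-statement obtained in
\cite{DH16}:
\[
\{a_1,a_2,a_3\},\{b_3,b_4,b_5,b_6\}:
\{c_4,c_5,c_6\}\vartriangleright\{d_1,d_2,d_3\}.
\]
Consider the flip from $X=(3,2,3,3)$ to $Y=(3,2,0,6)$. Working backwards
from $\ol Y$, Lemma~\ref{lem:up} first finds the set
$\{a_1,a_2,a_3,b_1,b_2,c_4,c_5,c_6,d_4,d_5,d_6\}$, which has count $X$.
Undoing shifts for as long as possible then brings it to $\ol X$.
\end{example}

\section{Conclusion \& future work}
\label{sec:conc}

A $\sci$-statement, a $\mci$-statement and a $\pci$-statement confined to
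$M$ (if it has any confined flips) are each described by a chain, with
flips given by \eqref{eq:flip}. From this, Diller and Hunter's reduction
follows by applying a linear map in one direction and minimising a weight
in the other.

As in their work, one good is created for every copy in $M$, so the
reduction is not polynomial for multiplicities written in binary. It would
be interesting to find an equally short direct argument for that setting.
We have also left aside their question of how to choose $M$ so that
confined reasoning answers a given unconfined query.

\end{document}
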